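# Anti-risk paths: two blocked edges are tractable and three are not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the anti-risk path problem, also known as the minimax $k$-Canadian traveller problem, for every fixed number $k$ of blocked edges. It was known to be polynomial for $k=1$ and NP-hard for $k\ge4$. Firstly, we prove a separation lemma for detours in undirected graphs. Secondly, we show that for every $k\ge3$ the problem is NP-complete and NP-hard to approximate within the factor $1.01$, and that on directed graphs it is NP-complete for every $k\ge2$. Thirdly, we design an algorithm for $k=2$ on undirected graphs, which applies the extended Dijkstra algorithm to an auxiliary network. Fourthly, we prove that this algorithm finds a strategy that is optimal among all adaptive strategies, in $O(m^3+m^2n\log n)$ time. Finally, examples show that direct recursion on $k$ fails, and that an optimal traveller may have to revisit a vertex even when nothing is blocked.

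## 1 Introduction

A shortest path algorithm assumes that the chosen route can be followed to its end. In transport and communication networks an edge may be blocked, and this is often discovered only on arrival at one of its ends. If at most $k$ edges are blocked, how should one travel so that the worst-case length of the journey is least?

Papadimitriou and Yannakakis [10] (1991) introduced this kind of uncertainty as the Canadian traveller problem. Bar-Noy and Schieber [2] (1991) posed the worst-case question above. They solved it for $k=1$ and proved it PSPACE-complete when $k$ is part of the input. Westphal [11] (2008) showed that returning to the source after every blockage is $(2k+1)$-competitive; for recent work on competitive ratios see Bergé et al. [4] (2026).

Xiao et al. [12] (2009) studied the case $k=1$ as the anti-risk path (ARP) problem and solved it in $O(mn+n^2\log n)$ time on graphs with $n$ vertices and $m$ edges. Faster algorithms were given by Adjiashvili et al. [1] (2013) and by Mahadeokar and Saxena [9] (2014). Cheng [5] (2017) extended Dijkstra's algorithm [6] to path functionals that are non-decreasing and semi-order-preserving, with the one-block risk as the main application.

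For $k\ge2$ a new difficulty appears. After a first blockage, the traveller's prospects depend on all the edges he has already seen to be open. Two routes to the same vertex can then no longer be compared by one number. Polynomial bounds for every constant $k$ were announced in [2], and in [1] for the model used there. However, when an edge seen to be open stays open, Bellitto et al. [3] (2024) proved the problem NP-hard for every $k\ge4$. Direct recursion on $k$ is in fact wrong already for $k=2$ (Example 2). To our knowledge the cases $k=2$ and $k=3$ have remained open.

The present work settles both cases, and the directed problem as well. The new results are in bold.

| | $k=1$ | $k=2$ | every fixed $k\ge3$ |
|---|---|---|---|
| undirected | polynomial | **strongly polynomial** | **NP-complete, and NP-hard to approximate within 1.01** |
| directed | polynomial | **NP-complete** | **NP-complete** |

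The positive result rests on a structure theorem (Theorem 3). With two blocked edges on an undirected graph, an optimal traveller needs to remember only one stretch of his route and one further edge. This restores order preservation on an auxiliary network of polynomial size, where the extended Dijkstra algorithm applies.

Section 2 contains the preliminaries. Section 3 states the problem and proves the hardness results. Sections 4 and 5 give the algorithm and its analysis. Section 6 presents examples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Conceptual framework

(1) Let $G=(V,E)$ be a finite graph without loops, with lengths $w:E\to[0,\infty)$, a source $s$ and a terminal $t\ne s$. Parallel edges are allowed. The graph is undirected unless we say otherwise. A *road* is a pair $(v,e)$, where $e$ is an edge at $v$.

A *path* is a walk without repeated vertices, possibly with no edges. The length of a walk is also called *time*. We write $Q[u,v]$ for the part of a path $Q$ from $u$ to $v$, $\overline Q$ for the reverse of $Q$, and $+$ for concatenation. For a spanning subgraph $H$, let $d_H(v)\in[0,\infty]$ be the distance from $v$ to $t$ in $H$.

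(2) An unknown set $F\subseteq E$ with $|F|\le k$ is *blocked*, and it does not change. A traveller who knows $G$ starts at $s$ and stops on first reaching $t$. At each vertex he sees which incident edges are blocked. In a directed graph he may see either all incident arcs or only the outgoing ones; our statements hold under both conventions.

(3) A *penalty network* is a finite directed graph with a terminal, in which each arc $\eta$ has a *length* $a(\eta)\in[0,\infty)$ and a *penalty* $b(\eta)\in[0,\infty]$. On walks $\Pi$ ending at the terminal, define the path functional $\varphi$ by
$$\varphi(\text{empty walk})=0,\qquad \varphi(\eta+\Pi)=\max\{b(\eta),\ a(\eta)+\varphi(\Pi)\}.\tag{1}$$

### 2.2 Basic definitions

**Definition 1.** A *$k$-strategy* assigns to each $F\subseteq E$ with $|F|\le k$ a walk $W_F$ from $s$ to $t$ in $G-F$, subject to the following condition.

> (A) Any two walks $W_F$ and $W_{F'}$ agree up to and including the first vertex at which an edge of $F\triangle F'$ is seen. If there is no such vertex, they are equal.

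Thus every step depends only on what has been seen. The *risk* of the strategy is $\max_F w(W_F)$. The least risk is denoted by $\mathrm{opt}_k(G)$. It is $\infty$ if some set of at most $k$ edges separates $s$ from $t$.

**Definition 2** (after [12]). Let $Q=(v_0,e_1,v_1,\dots,e_p,v_p=t)$ be a walk in a spanning subgraph $H$, and let $q_i$ be the length of its first $i$ edges. Its *one-block risk* in $H$ is
$$\max\Big\{q_p,\ \max_{1\le i\le p}\big(q_{i-1}+d_{H-e_i}(v_{i-1})\big)\Big\}.\tag{2}$$
Let $\rho_H(v)$ be the least one-block risk of a walk from $v$, or $\infty$ if there is no such walk. Put $\rho(v,e)=\rho_{G-e}(v)$.

**Definition 3.** Fix $H$, a vertex $c$, a bound $B<\infty$ and a set of edges $O$. Let $Q$ be a walk from $c$ to $t$ in $H$, written as above. Its $i$th edge is *covered* if
$$q_{i-1}+d_{H-e_i}(v_{i-1})\le B.$$
The walk is *admissible* if $w(Q)\le B$ and every uncovered edge belongs to $O$.

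The set $O$ will consist of edges already known to be open.

### 2.3 Basic propositions

**Proposition 1.** In a penalty network with $N$ vertices and $M$ arcs, the minimum of $\varphi$ from every vertex can be computed in $O(N^2+M)$ time, together with a path attaining it when it is finite.

**Proof.** Delete the arcs of infinite penalty and reverse the others. By (1), extending a walk does not decrease $\varphi$. Also, $\varphi(\Pi)\le\varphi(\Pi')$ implies $\varphi(\eta+\Pi)\le\varphi(\eta+\Pi')$. Thus $\varphi$ is non-decreasing and semi-order-preserving.

For such a functional, the extended Dijkstra algorithm (EDA) finds a minimum path to every reachable vertex [5, Theorem 2]. It makes at most $N$ minimum selections and examines each arc at most once. By (1), an examination takes constant time. ∎

**Proposition 2.**

(i) If $H'\subseteq H$, then $\rho_H(v)\le\rho_{H'}(v)$.

(ii) Let $k=2$. A traveller at $v$ who knows that $e$ is blocked can reach $t$ within further time $\rho(v,e)$, provided this value is finite.

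(iii) If an admissible walk exists, then some path is shortest among all admissible walks.

**Proof.** Part (i) follows from (2).

For (ii), he follows a walk attaining $\rho(v,e)$. If its next edge $f$ is blocked, he knows that $F=\{e,f\}$ and takes a shortest path in $G-e-f$.

For (iii), delete a closed subwalk. Every remaining edge is traversed in the same direction and no later than before, so admissibility is preserved. There are only finitely many paths. ∎

**Proposition 3.** Every walk $W$ from $c$ to $t$ contains a path $Q$ from $c$ to $t$ with two properties. Its vertices occur in the order of their first visits by $W$, and it reaches each of them no later than $W$ first does.

**Proof.** Start at $t$, and repeatedly step back along the edge by which $W$ first enters the current vertex. Each step leads to a vertex with an earlier first visit, so the process ends at $c$. If it steps from $y'$ back to $y$ along $f$, then the first-visit time of $y'$ is at least that of $y$ plus $w(f)$. Adding these inequalities proves the claim. ∎

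**Proposition 4.** Fix $k$, and let $G$ be undirected or directed, with integer lengths.

(i) If $\mathrm{opt}_k(G)<\infty$, some optimal strategy uses only walks with fewer than $n^2$ edges. Deciding whether $\mathrm{opt}_k(G)\le T$ is in NP.

(ii) If $G^+$ is obtained by adding an edge of length $0$ from $s$ to $t$, then $\mathrm{opt}_{k+1}(G^+)=\mathrm{opt}_k(G)$.

(iii) If $\mathrm{opt}_k(G)<\infty$, one can construct in polynomial time a simple graph $G'$ with positive integer lengths, and a polynomially bounded integer $N$, such that
$$N\,\mathrm{opt}_k(G)\le \mathrm{opt}_k(G')<N(\mathrm{opt}_k(G)+1).$$

**Proof.** (i) Erase the closed subwalks between consecutive first visits of vertices, by a fixed rule. This preserves (A) and does not increase the risk. The list of the polynomially many walks $W_F$ is then a certificate.

(ii) If the new edge is open, the traveller takes it. Otherwise he faces the original problem.

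(iii) Replace each vertex $v$ by a clique on $\deg(v)+k+2$ vertices with edges of length $0$, using both orientations in the directed case. Attach the old edges to distinct clique vertices, and choose the new source and terminal in the cliques of $s$ and $t$.

A clique stays (strongly) connected after $k$ deletions. So a traveller can explore it at no cost and imitate any strategy for $G$. Conversely, restrict a strategy for the new graph to blocked sets of old edges and contract the cliques. This gives a strategy for $G$. Hence the least risk is unchanged.

Now replace every length $\ell$ by $N\ell+1$, where $N$ is the square of the new number of vertices, and apply (i). ∎

The next lemma is the basis of the algorithm. After the last edge for which prior knowledge is needed, a shortest admissible path and all its detours can avoid the earlier part of the path.

**Lemma 1 (separation).** Let $H$ be undirected, and let $Q$ be a path that is shortest among admissible walks. Put $q(v)=w(Q[c,v])$. Suppose that $Q$ has an uncovered edge, and let $\kappa$ be the last one, traversed from $x$ to $x'$. Then, for $H'=H-E(Q[c,x'])$,
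$$\rho_{H'}(x')\le B-q(x').$$

**Proof.** Let $g$ be an edge of $Q[x',t]$, traversed from $u$. Since $g$ is covered, there is a path $D$ from $u$ to $t$ in $H-g$ with
$$q(u)+w(D)\le B.\tag{3}$$
Let $y$ be the last vertex of $D$ that lies on $Q[c,u]$, and put $\delta=w(D[u,y])$.

We claim that $\delta\ge q(u)-q(y)$. Otherwise the walk
$$Q^*=Q[c,y]+\overline{D[u,y]}+Q[u,t]$$
is shorter than $Q$. The edges of its first and last parts are reached no later than on $Q$, so each is covered or belongs to $O$. Let $f$ be an edge of the middle part, traversed from $v$. The walk $Q^*$ reaches this traversal by time $q(y)+\delta<q(u)$, and $D[v,t]$ avoids $f$. By (3), $f$ is covered. So $Q^*$ is admissible, a contradiction.

By the claim, the path $D'=\overline{Q[y,u]}+D[y,t]$ satisfies $w(D')\le w(D)$. It avoids $g$. By the choice of $y$, its part $D[y,t]$ contains no edge of $Q[c,u]$.

Suppose that $y$ lies on $Q[c,x]$. Then $D'[x,t]$ avoids $\kappa$, and
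$$q(x)+w(D'[x,t])\le q(u)+w(D)\le B.$$
So $\kappa$ would be covered, which is false. Hence $y$ lies on $Q[x',u]$, and $D'$ lies in $H'-g$. Therefore
$$q(u)-q(x')+d_{H'-g}(u)\le B-q(x').$$
This holds for every edge $g$ of $Q[x',t]$. Since also $w(Q[x',t])\le B-q(x')$, the lemma follows from (2). ∎

## 3 Problem

**Definition 4.** The *anti-risk path problem with $k$ blocked edges* ($k$-ARP) is to compute $\mathrm{opt}_k(G)$ and a strategy attaining it. Its decision version asks whether $\mathrm{opt}_k(G)\le T$.

We first identify the hard cases. That a constant number of blockages can make the problem hard was discovered by Bellitto et al. [3]. The constructions below lower their threshold and add inapproximability.

**Theorem 1.** For every fixed $k\ge3$, the problem $k$-ARP on undirected graphs is NP-complete, and it is NP-hard to approximate $\mathrm{opt}_k(G)$ within the factor $1.01$. This holds for simple graphs with polynomially bounded positive integer lengths.

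**Proof.** First let $k=3$. Let $\Gamma$ be a graph with vertex set $X$, $|X|=\nu$, and edges $\gamma_1,\dots,\gamma_\mu$, $\mu\ge1$. Let $\beta$ be the least size of a vertex cover of $\Gamma$, and put $U=2\nu\ge2\beta$. A *firm link* consists of four parallel edges of equal length, so it can always be crossed.

The *core* of $G$ has the vertex $s$, the vertices of $X$, vertices $c_0,\dots,c_\mu$ and $p_1,\dots,p_\mu$, and a vertex $y_{j,x}$ for each end $x$ of each $\gamma_j$. Its edges are:

- firm links $sx$ of length $1$ for $x\in X$, and a firm link $sc_0$ of length $U$;
- for each $j$, single edges $e_j=c_{j-1}c_j$ and $g_j=p_jc_j$ of length $0$, and a firm link $c_{j-1}p_j$ of length $3U$;
- for each $y_{j,x}$, a single edge $xy_{j,x}$ of length $2U$ and a single edge $y_{j,x}p_j$ of length $U$.

Outside the core there are three vertices $z_1,z_2,t$. The vertex $z_i$ is joined to $t$ by $i$ parallel edges of length $0$. The *exits* from the core are the following firm links:

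- $c_\mu t$, all $c_jz_2$ and all $p_jz_1$, each of length $7U$;
- all $xz_2$ with $x\in X$, each of length $4U$.

We prove that
$$\mathrm{opt}_3(G)=11U+2\beta.\tag{4}$$

*Upper bound.* The traveller visits each vertex of a minimum cover $C$, returning to $s$ each time. He reaches $c_0$ at time $2\beta+U$ and follows $e_1,e_2,\dots$. If all these edges are open, he uses the exit $c_\mu t$. If he meets a blocked edge $e_j$, he goes to $p_j$, arriving at time $2\beta+4U$.

If $g_j$ is open, he crosses it and continues along $e_{j+1},e_{j+2},\dots$. Either he reaches $c_\mu$ and exits to $t$, or he meets a second blocked edge and exits to $z_2$. In the latter case at least one edge $z_2t$ is open.

If $g_j$ is blocked, he picks an end $x\in C$ of $\gamma_j$. He has seen both edges at $y_{j,x}$. If one of them is blocked, he knows all three blocked edges and finishes through $z_1$. Otherwise he walks through $y_{j,x}$ to $x$, arriving at time $2\beta+7U$, and finishes through $z_2$.

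In all cases he arrives by time $11U+2\beta$.

*Lower bound.* Suppose that a strategy has risk less than $11U+2\beta\le12U$. Every walk from $s$ to $t$ crosses exits an odd number of times, and three crossings cost at least $12U$. This gives two facts.

(a) Every $W_F$ leaves the core exactly once. It does so from some $c_j$ or $p_j$ before time $4U+2\beta\le5U$, or from $X$ before time $8U$.

(b) If $F$ consists of core edges and $|F|+i\le3$, then $W_F$ avoids $z_i$. Otherwise add the $i$ edges $z_it$ to $F$. By (A), the new walk also reaches $z_i$, and it must return to the core, contrary to (a).

In particular, if $F$ consists of at most one core edge, then $W_F$ leaves the core at $c_\mu$.

Put $S=\{s\}\cup X$. Within the core, every $c_j$ and $p_j$ is at distance at least $U$ from $S$. Consider the first vertex of $W_\emptyset$ outside $S$.

Suppose it is some $y_{j,x}$, and block $y_{j,x}p_j$. By (A), the traveller still goes to $y_{j,x}$. He is back in $S$ at time at least $4U$, and he reaches $c_\mu$ at time at least $5U$. This contradicts (a).

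So the first vertex outside $S$ is $c_0$. Let $C$ be the set of vertices of $X$ visited before it. Then $c_0$ is reached at time at least $2|C|+U$. Choose $j$ so that $\gamma_j$ has no end in $C$ if this is possible, and put $j=1$ otherwise.

The walk $W_{\{e_j\}}$ agrees with $W_\emptyset$ up to $c_0$. It must enter $Z=\{c_i,p_i:i\ge j\}$ before time $4U+2\beta$. If it first entered $Z$ through some $y_{i,x}$, it would have to return to $S$ beforehand, and the entry would be at time at least $U+U+3U=5U$. Hence it first enters $Z$ through the link $c_{j-1}p_j$, at time at least $2|C|+4U$.

It follows that $|C|<\beta$, so $\gamma_j$ has no end in $C$. The walk also does not return to $S$ between $c_0$ and this arrival at $p_j$, since the arrival would then be at time at least $6U$. Thus, on first reaching $p_j$, it has visited neither $c_j$, nor an end $x$ of $\gamma_j$, nor a vertex $y_{j,x}$.

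By (A), the walk $W_{\{e_j,g_j\}}$ reaches $p_j$ in the same way, at time at least $4U$. By (b), its next vertex is not $z_1$. Two possibilities remain.

- The next vertex is $c_{j-1}$. It is reached at time at least $7U$, and $S$ cannot then be reached before $8U$. This contradicts (a).
- The next vertex is some $y_{j,x}$. Block $xy_{j,x}$ as well. By (A), the traveller still moves to $y_{j,x}$. He returns to $p_j$ at time at least $6U$ and, since $g_j$ is blocked, cannot reach $S$ before $9U$. This also contradicts (a).

This proves (4), that is, $\mathrm{opt}_3(G)=22\nu+2\beta$.

In proving his bound $7/6$ for vertex cover, Håstad [8] showed that for every $\varepsilon>0$ it is NP-hard to distinguish $\beta\le(3/4+\varepsilon)\nu$ from $\beta\ge(7/8-\varepsilon)\nu$. As $\varepsilon\to0$, the ratio of the corresponding risks tends to $23.75/23.5>1.01$. Proposition 4 gives membership in NP, the extension to all $k\ge3$, and the passage to simple graphs. The additive error of that passage is negligible for large $\nu$. ∎

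**Theorem 2.** For every fixed $k\ge2$, the problem $k$-ARP on directed graphs is NP-complete.

**Proof.** By Proposition 4 it suffices to prove hardness for $k=2$. Take a CNF formula with $\nu\ge1$ variables and $\mu\ge1$ nonempty clauses. A *firm arc* consists of three parallel arcs.

The vertices are $s=u_0,u_1,\dots,u_\nu=c_0,c_1,\dots,c_\mu=t$, the literals, and a vertex $z$. The arcs are as follows.

- For each literal $\ell$ of variable $i$, there is a firm arc $u_{i-1}\ell$ of length $0$, firm arcs $\ell u_i$ and $\ell z$ of length $1$, and a single arc $\kappa_\ell$ from $\ell$ to $z$ of length $0$.
- For each clause $j$, there is a single arc $e_j=c_{j-1}c_j$, and a firm arc from $c_{j-1}$ to each literal of the clause. All have length $0$.
- There are two arcs $zt$ of length $0$ and a firm arc $zt$ of length $\nu+1$.

We show that $\mathrm{opt}_2(G)\le\nu$ exactly when the formula is satisfiable.

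Given a satisfying assignment, the traveller walks through its true literals. If he sees a blocked $\kappa_\ell$, he takes the firm arc to $z$, arriving by time $\nu$. Otherwise he reaches $c_0$ at time $\nu$ and follows the arcs $e_j$. If one is blocked, he moves to a true literal $\ell$ of that clause and takes $\kappa_\ell$. Whenever he reaches $z$, one arc elsewhere is blocked, so an arc $zt$ of length $0$ is open.

Conversely, let a strategy have risk at most $\nu$. The walk $W_\emptyset$ avoids $z$, since both short arcs $zt$ could be blocked. So it visits exactly one literal of each variable, reaches $c_0$ at time $\nu$, and then follows $e_1,\dots,e_\mu$.

The walk $W_{\{e_j\}}$ agrees with it up to $c_{j-1}$ and then moves to a literal $\ell$ of clause $j$. If $\ell$ had not been visited before, then $W_{\{e_j,\kappa_\ell\}}$ would also reach $\ell$ at time $\nu$, and would have to leave by an arc of length $1$. Hence the visited literals satisfy every clause. ∎

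## 4 Algorithms

In this section and the next, $k=2$ and $G$ is undirected and connected.

**Definition 5.** A *state* $\alpha$ is a vertex or a road. It has a *position*, a *refuge* and a number $h(\alpha)$.

- For a vertex $v$, put $\mathrm{pos}(v)=\mathrm{ref}(v)=v$ and $h(v)=0$.
- For a road $\alpha=(v,e)$ with $e=vv'$, put $\mathrm{pos}(\alpha)=v$, $\mathrm{ref}(\alpha)=v'$ and $h(\alpha)=w(e)$. This state represents a traveller at $v$ who has seen that $e$ is open.

The states form a penalty network with terminal $t$ and two kinds of arcs.

(i) A *crossing* leads from a road $(v,e)$ with $e=vv'$ to the vertex $v'$. Its length is $w(e)$ and its penalty is $0$.

(ii) A *probe* leads from any state $\alpha$ to a road $(c,e)$, along a path $M$ from $\mathrm{pos}(\alpha)$ to $c$. Its length is $w(M)$ and its penalty is
$$2w(M)+h(\alpha)+\max_{f\in E(M)\cup\{e\}}\rho(\mathrm{ref}(\alpha),f).\tag{5}$$

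A *plan* from $\alpha$ is a walk from $\alpha$ to $t$ in this network. Let $R(\alpha)$ be the least value of $\varphi$ on such plans.

In a probe the traveller follows $M$ and inspects $e$. If one of these edges is blocked, he retraces his steps and goes to the refuge. There can be exponentially many probes, and the following algorithm keeps polynomially many.

**Two-block Anti-Risk Algorithm (TARA)**

**Input:** a connected undirected graph $G$ with nonnegative lengths, and vertices $s,t$.

**Output:** $\mathrm{opt}_2(G)$ and, if it is finite, a plan attaining it.

**Process:**

1. For every pair of distinct edges $e,f$, compute $d_{G-e-f}$ by Dijkstra's algorithm.

2. For every edge $e$, regard each road $(v,f)$ of $G-e$ as an arc of length $w(f)$ and penalty $d_{G-e-f}(v)$. Run EDA on this network to obtain $\rho(v,e)$ for all $v$.

3. Let $\mathcal N$ consist of all states and all crossings. For every state $\alpha$ and every finite value $\lambda\in\{\rho(\mathrm{ref}(\alpha),f):f\in E\}$, do the following.

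   (1) Let $G_{\alpha,\lambda}$ be the spanning subgraph formed by the edges $f$ with $\rho(\mathrm{ref}(\alpha),f)\le\lambda$.

   (2) In $G_{\alpha,\lambda}$, compute the distances $\delta(c)$ from $\mathrm{pos}(\alpha)$ and a shortest path tree.

   (3) For every road $(c,e)$ of $G_{\alpha,\lambda}$ with $\delta(c)<\infty$, add to $\mathcal N$ an arc from $\alpha$ to $(c,e)$ of length $\delta(c)$ and penalty $2\delta(c)+h(\alpha)+\lambda$.

4. Run EDA on $\mathcal N$, and output the minimum of $\varphi$ from $s$. If it is finite, output a minimizing walk, reading each arc added in step 3(3) as the probe along its tree path.

## 5 Analysis of algorithms

**Lemma 2.** Every plan $\Pi$ from $s$ with $\varphi(\Pi)<\infty$ defines a $2$-strategy of risk at most $\varphi(\Pi)$.

**Proof.** We prove a more general statement by induction on the number of arcs. Let $\Pi$ be a plan from $\alpha$ of finite value. Suppose the traveller is at $\mathrm{pos}(\alpha)$ and, if $\alpha$ is a road, has seen that its edge is open. Then he can reach $t$ within time $\varphi(\Pi)$.

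This is clear for the empty plan. If $\Pi$ begins with a crossing, he crosses the open edge and applies the induction hypothesis.

Suppose that $\Pi$ begins with a probe along $M$ to $(c,e)$. He follows $M$. If all its edges and $e$ are open, he is in state $(c,e)$ after time $w(M)$, and the induction hypothesis applies. Otherwise he stops at the first blocked edge $f$ among them. He returns along $M$ and goes to $\mathrm{ref}(\alpha)$, using only edges known to be open. This takes at most $2w(M)+h(\alpha)$ in total. By Proposition 2(ii), he then needs at most $\rho(\mathrm{ref}(\alpha),f)$. The claim follows from (1) and (5). ∎

The converse is the main step. An arbitrary strategy can use everything it has ever seen, yet it does no better than a plan.

**Theorem 3.** $\mathrm{opt}_2(G)=R(s)$.

**Proof.** By Lemma 2, it suffices to take a strategy $(W_F)$ of finite risk $T$ and prove that $R(s)\le T$.

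Let $P=W_\emptyset$. For a vertex $v$ of $P$, let $\tau(v)$ be the time of its first visit. Write $u\prec v$ if $P$ visits $u$ before any visit to $v$; this includes the case in which $u$ is on $P$ and $v$ is not. Call a road $(v,e)$ with $e=vv'$ *fresh* if $v\prec v'$. Call a state $\alpha$ *good* if it is a vertex of $P$ or a fresh road, and
$$\tau(\mathrm{pos}(\alpha))+R(\alpha)\le T.$$
The vertex $t$ is good. We make two claims.

(a) If a vertex $v\ne s$ is good, then some good state has position $\prec v$.

(b) If a road $(c,e)$ is good, then the vertex $c$ is good, or some good state has position $\prec c$.

Given these claims, take the earliest position of a good state. By (b), the vertex at that position is good. By (a), it is $s$. Hence $R(s)\le T$.

*Proof of (a).* Let $P$ first enter $v$ from $u$ along $e$. The road $(u,e)$ is fresh, and $\tau(u)+w(e)\le\tau(v)$. The crossing gives $R((u,e))\le w(e)+R(v)$. So $(u,e)$ is good.

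*Proof of (b).* Put
$$H=G-e,\qquad B=T-\tau(c),\qquad O=\{f\in E: f\text{ has an end }\prec c\}.$$
Since $(c,e)$ is good, $e\notin O$ and $R((c,e))\le B$. We use Definition 3 with these data.

*Step 1: an admissible path exists.* By (A), the walk $W_{\{e\}}$ agrees with $P$ up to the first visit of $c$. Let $W$ be its remaining part, and let $Q_0$ be the path obtained from $W$ by Proposition 3. Then $w(Q_0)\le B$.

Let $f\notin O$ be an edge of $Q_0$, traversed from $y$ to $y'$. Neither end of $f$ is visited before $W$ begins, and $W$ visits $y$ before $y'$. By (A), the walk $W_{\{e,f\}}$ agrees with $W_{\{e\}}$ up to the first visit of $y$. Consequently
$$\tau(c)+w(Q_0[c,y])+d_{H-f}(y)\le w(W_{\{e,f\}})\le T.$$
So $f$ is covered, and $Q_0$ is admissible.

By Proposition 2(iii), choose a path $Q$ that is shortest among admissible walks, and put $q(v)=w(Q[c,v])$.

*Step 2: the case in which all edges of $Q$ are covered.* Then $\rho(c,e)\le B$. The probe from the vertex $c$ to $(c,e)$ along the empty path has length $0$ and penalty $\rho(c,e)$. Thus $R(c)\le B$, and $c$ is good.

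*Step 3: choice of an earlier state.* Otherwise let $\kappa$ be the last uncovered edge of $Q$, traversed from $x$ to $x'$. By Lemma 1 and Proposition 2(i),
$$\rho(x',f)\le B-q(x')\qquad\text{for every } f\in E(Q[c,x'])\cup\{e\}.\tag{6}$$
Since $\kappa\in O$, the end $u$ of $\kappa$ that $P$ visits first satisfies $u\prec c$. If $u=x$, let $\alpha$ be the road $(x,\kappa)$, which is fresh. If $u=x'$, let $\alpha$ be the vertex $x'$. In both cases
$$\mathrm{pos}(\alpha)=u,\qquad \mathrm{ref}(\alpha)=x',\qquad q(u)+h(\alpha)=q(x').\tag{7}$$

Consider the part of $P$ between the first visits of $u$ and $c$. All its edges belong to $O$, and hence to $H$. If it were shorter than $q(u)$, its reverse followed by $Q[u,t]$ would be an admissible walk shorter than $Q$. Therefore
$$q(u)\le\tau(c)-\tau(u).\tag{8}$$

*Step 4: the state $\alpha$ is good.* Take the probe from $\alpha$ to $(c,e)$ along $\overline{Q[c,u]}$. Its length is $q(u)$. By (5), (6) and (7), its penalty is at most
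$$2q(u)+h(\alpha)+B-q(x')=q(u)+B.$$
Since $R((c,e))\le B$, equations (1) and (8) give
$$R(\alpha)\le q(u)+B\le T-\tau(u).$$
So $\alpha$ is good, and its position $u$ precedes $c$. This proves (b). ∎

**Theorem 4.** For algorithm TARA the following hold.

(i) Its output value is $\mathrm{opt}_2(G)$. If this value is finite, its output plan defines an optimal strategy.

(ii) It runs in $O(m^3+m^2n\log n)$ time, and it only adds and compares lengths.

**Proof.** (i) In the network of step 2, the functional (1) is exactly (2). So step 2 is correct by Proposition 1.

Every arc added in step 3(3) corresponds to a probe of the same length and no greater penalty. Conversely, take a probe from $\alpha$ to $(c,e)$ along $M$ with finite penalty, and let $\lambda$ be the maximum in (5). Both $M$ and $e$ lie in $G_{\alpha,\lambda}$, so $\delta(c)\le w(M)$. Hence $\mathcal N$ has an arc with the same ends whose length and penalty are no greater.

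The functional (1) is monotone in all lengths and penalties. So its minimum from $s$ in $\mathcal N$ equals $R(s)$. Now apply Theorem 3 and Lemma 2.

(ii) There are $n+2m=O(m)$ states, with at most $m$ values of $\lambda$ for each. Steps 1 and 3 make $O(m^2)$ calls to Dijkstra's algorithm, each taking $O(m+n\log n)$ time [7]. The network $\mathcal N$ has $O(m^3)$ arcs. By Proposition 1, steps 2 and 4 take $O(m(n^2+m))$ and $O(m^3)$ time respectively. ∎

**Remark 1.** Theorem 3 works because a route of retreat, followed backwards, is a safe route of advance. One blockage on it sends the traveller to a refuge that was prepared for one blockage. In a directed graph the route cannot be reversed. In the graph of Theorem 1, one blockage closes the route from $x$ to $p_j$, whereas the exit from $x$ becomes safe only after two.

## 6 Applications

**Example 1 (one blocked edge).** For undirected and directed graphs, $\mathrm{opt}_1(G)=\rho_G(s)$. The upper bound is obtained as in Proposition 2(ii). For the lower bound, apply Proposition 3 to $W_\emptyset$, and compare $W_\emptyset$ with $W_{\{f\}}$ for each edge $f$ of the resulting path, as in Step 1 above. Proposition 1 then recovers the known polynomial solution for $k=1$ [2, 5, 12].

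**Example 2 (direct recursion fails).** Join $s$ to $t$ by three internally disjoint paths $s,a_i,b_i,t$ with edges of length $1$. Direct recursion on $k$ would replace the distances in (2) by the values $\rho(v_{i-1},e_i)$. But $\rho(b_i,b_it)=\infty$, because this value allows a second blockage behind the traveller. So the recursion returns $\infty$.

In fact $\mathrm{opt}_2(G)=11$. We have $\rho(s,f)=7$ for every edge $f$. The probe along $s,a_1,b_1$ to the road $(b_1,b_1t)$ therefore has penalty $4+7=11$, and a crossing completes the plan. No strategy does better, since the edges to $t$ from the first two vertices $b_i$ that it visits may be blocked.

**Example 3 (an optimal route need not be a path).** Take triples of parallel edges $sx$, $sc$ and $xy$, of lengths $1$, $3$ and $15$ respectively. Add a single edge $\kappa=xy$ of length $10$, a single edge $e=ct$ of length $0$, and two edges $yt$ of length $0$. There are three possibilities for $W_\emptyset$.

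- It reaches $y$ before $c$. Blocking both edges $yt$ forces a length of at least $11+14=25$.
- It reaches $c$ before $x$. Blocking $e$ and $\kappa$ forces at least $3+19=22$.
- It reaches $c$ after $x$ and before $y$. Blocking $e$ forces at least $5+14=19$.

The value $19$ is attained by a plan that probes from $s$ to $(x,\kappa)$, probes along $x,s,c$ to $(c,e)$, and crosses $e$. Both probes have penalty at most $18$, and the second starts at time $1$.

**Remark 2.** In Example 3, when nothing is blocked, every optimal traveller goes to $x$ only to look at $\kappa$ and then returns through $s$. Thus for $k=2$ it is not enough to optimize over simple paths of $G$. This is also why probes are allowed to start from roads.

## 7 Concluding remarks

The anti-risk path problem has now been classified for every fixed number of blocked edges.

1. For two blocked edges on an undirected graph, optimal strategies can be assembled from crossings and probes. The extended Dijkstra algorithm finds one in strongly polynomial time; see Theorems 3 and 4.

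2. For three or more blocked edges the problem is NP-complete, and it has no polynomial-time approximation scheme unless P = NP; see Theorem 1.

3. On directed graphs hardness begins at two blocked edges; see Theorem 2.

Two questions remain. The first is how far the running time for $k=2$ can be reduced. The second is the best approximation ratio for fixed $k\ge3$ on undirected graphs. Unless P = NP it exceeds $1.01$, and the strategy of [11] achieves $2k+1$.
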